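\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\M{\mathcal{M}}
\def\Wall{\mathsf{Wall}}\def\opt{\mathsf{opt}}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\sw}{sw}

\title{Even-if Explanations for Neural Networks:\\ A Dichotomy over All Layered Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semifactual, or even-if, explanation changes as many features of an input as possible without changing its classification. Alfano et al.\ proved that the associated decision problem is polynomial for perceptrons and free binary decision diagrams (FBDDs), and NP-complete for multilayer ReLU networks. We locate the boundary between easy and hard networks. It is governed by the \emph{sharing width} $w$ of the architecture, which measures how the receptive fields within a layer overlap. Semifactuals and counterfactuals can be computed in time $2^{O(w)}$ times a polynomial, at any depth and for all rational weights. Conversely, \emph{every} architecture of width $w$ can encode all 3SAT instances of length $w^{\Omega(1)}$. Hence, under a standard circuit lower bound assumption for 3SAT, an arbitrary class of architectures has quasi-polynomial-time explanations if and only if its width is polylogarithmic. We then turn to user preferences. We show that $r$ arbitrary preference rules cost a further factor $2^{O(r)}$, and that verifying a best explanation is coNP-complete for perceptrons and FBDDs, where only membership was known.
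\end{abstract}

\section{Introduction}

A customer whose loan has been approved may wonder how much room she had. The answer ``you would have been approved even if you had asked for more money over a longer term'' is a \emph{semifactual} explanation~\cite{AK}. A rejected customer wants a \emph{counterfactual} instead, namely a smallest change that reverses the decision. Alfano et al.~\cite{Alfano} formalized semifactuals as the instances farthest from the given one that receive the same label.

\begin{example}\label{ex:loan}
An application has four binary features: $f_1$ (large amount), $f_2$ (long term), $f_3$ (no guarantor) and $f_4$ (self-employed). A network computes two risk scores,
\[
u_1=\relu(x_1+x_2+x_3-1),\qquad u_2=\relu(x_3+x_4-1),
\]
and approves when $u_1+u_2\le 1$. The only semifactual of $[0,0,0,0]$ is $[1,1,0,1]$. As long as she keeps her guarantor, the customer may change everything else.\hfill$\Box$
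\end{example}

The main theorem of~\cite{Alfano} says that the decision problem for semifactuals is polynomial for perceptrons and FBDDs, and NP-complete for multilayer perceptrons (MLPs). These are still the only three entries for this problem in the recent survey~\cite{AOT}. The theorem treats all MLPs as one class, so it does not tell a designer whether a particular wiring can be explained.

The obvious measures of size do not answer this question. As we shall see, two hidden neurons can already make the problem NP-complete, whereas some networks with arbitrarily many layers and neurons are easy. Example~\ref{ex:loan} suggests a better measure. Its two scores have only $f_3$ in common. Once $f_3$ is fixed they can be optimized separately, and for each number of changes only the extreme values of each score matter. We show that the treewidth of such overlaps determines the logarithm of the running time, up to a polynomial, for every architecture.

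\paragraph{Contributions}
\begin{itemize}
\item We define the sharing width of an architecture and compute semifactuals and counterfactuals in time single-exponential in it (Theorem~\ref{thm:main}(i)). Perceptrons have width $0$, and polynomial time extends to all MLPs of logarithmic width.
\item We prove a converse for each individual architecture, with no restriction on depth, fan-in or fan-out (Theorem~\ref{thm:main}(ii)). This yields a dichotomy for arbitrary classes of architectures (Corollary~\ref{cor:dich}).
\item We extend the polynomial cases of the preference framework of~\cite{Alfano} from one unconditional rule to logarithmically many arbitrary rules, and to MLPs of logarithmic width (Theorem~\ref{thm:prefalg}).
\item We settle the four entries of \cite[Table~1]{Alfano} that had only a coNP upper bound (Theorem~\ref{thm:prefhard}).
\end{itemize}
Table~\ref{tab} collects the results.

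\section{Preliminaries}

\paragraph{Classification Models}
A model is a map $\M:\{0,1\}^n\to\{0,1\}$, and $|\M|$ is the length of its encoding, with numbers in binary. We identify feature $f_i$ with its index $i$.

An \emph{architecture} $A$ is a directed graph with layers $L_0,\dots,L_\Delta$, where $L_0$ is the set of features and $L_\Delta=\{o\}$ is the output. Edges go from one layer to the next, and every node other than $o$ has an out-edge. Nodes outside $L_0$ are \emph{neurons}, and $L_1,\dots,L_{\Delta-1}$ are the \emph{hidden} layers. We write $|A|$ for the number of nodes and edges.

An \emph{MLP over $A$} consists of $A$, a rational weight $w_{uv}$ (possibly zero) for each edge, and a rational bias $b_v$ for each neuron. On input $\y$, feature $i$ has value $h_i=y_i$ and neuron $v$ has value
\[
h_v=\sigma_v\Bigl(b_v+\sum_u w_{uv}h_u\Bigr).
\]
Here $\sigma_v(t)=\relu(t)=\max(0,t)$ for hidden $v$, and $\sigma_o$ is the identity. The label $\M(\y)$ is $1$ iff $h_o\ge0$. A \emph{perceptron} is the case $\Delta=1$.

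In our constructions, unspecified weights and biases are zero. We may also declare a hidden neuron \emph{linear}, that is, omit its ReLU. To implement this, add to its bias an upper bound on the absolute value of its input, and cancel the shift in the biases of its out-neighbours. Such bounds can be computed layer by layer and have polynomial length.

An \emph{FBDD} is a rooted acyclic graph whose internal nodes each branch on one feature and whose leaves carry labels, such that no path tests a feature twice. It is a \emph{decision tree} if the graph is a tree.

\paragraph{Treewidth}
We write $\tw(G)$ for the treewidth of $G$, with value $-1$ when $G$ has no vertices. Directions are ignored when we speak of treewidth, contractions or subdivisions. A \emph{pattern} is a simple planar graph $H$ with all degrees $2$ or $3$, and $|H|$ is its number of vertices. For each $t$, a piece of the hexagonal grid gives a pattern $\Wall_t$ with $O(t^2)$ vertices and treewidth at least $t$.

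\begin{fact}[Chekuri and Chuzhoy~\cite{CC}]\label{f:grid}
There is a constant $c$ such that every graph $G$ with $\tw(G)\ge|H|^c$ contains a subdivision of the pattern $H$. A randomized polynomial-time algorithm finds one with high probability.
\end{fact}

Indeed, \cite[Theorem~1.1]{CC} finds a grid minor of side $\tw(G)^{\Omega(1)}$. A pattern can be drawn in a grid of polynomial size in polynomial time~\cite{TT}, and a minor of maximum degree $3$ yields a subdivision. We also use two elementary facts.

\begin{fact}\label{f:cong}
Assign to each vertex $a$ of a graph $W$ a nonempty connected vertex set $S_a$ of a graph $Q$. Suppose that $S_a$ and $S_b$ intersect or are adjacent for every edge $ab$, and that each vertex of $Q$ lies in at most $q$ of the sets. Then $\tw(W)+1\le q(\tw(Q)+1)$.
\end{fact}

To see this, replace each bag of a decomposition of $Q$ by the set of those $a$ for which $S_a$ meets it.

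\begin{fact}\label{f:lift}
Let the nodes of $D$ be partitioned into trees contained in $D$, and let $Q$ be the simple graph obtained by contracting these trees. Every pattern $W\subseteq Q$ \emph{lifts} to a subdivision $Y\subseteq D$ of $W$, in the following way. The tree of each vertex of $W$ meets $Y$ in a subtree, which contains at most one node of degree $3$ in $Y$. The other trees avoid $Y$. The remaining edges of $Y$ correspond to the edges of $W$.
\end{fact}

To see this, choose an edge of $D$ for each edge of $W$, and keep in each tree the smallest subtree containing the chosen endpoints.

\paragraph{Complexity Classes}
We use P, NP and coNP as usual. \emph{Quasi-polynomial} time is $2^{(\log N)^{O(1)}}$ on inputs of length $N$. Our randomized reductions never give a wrong output, but may report failure with probability at most $1/3$. The Exponential Time Hypothesis (ETH) rules out time $2^{o(m)}$ for 3SAT with $m$ clauses, and time $2^{o(|V|+|E|)}$ for \textsc{Vertex Cover}~\cite{IPZ}.

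An arbitrary class of architectures may be undecidable, or may have members of only a few sizes. For such classes we use the usual nonuniform hardness assumption:
\begin{quote}
(H)\quad There is $\eta>0$ such that, for all large $s$, every Boolean circuit deciding 3SAT on formulas of length $s$ has size at least $2^{s^\eta}$.
\end{quote}

\section{Even-if Explanations}

Let $d(\x,\y)$ be the Hamming distance.

\begin{definition}[\cite{BMPS,Alfano}]
A \emph{semifactual} of $\x$ is an instance farthest from $\x$ among those with label $\M(\x)$. A \emph{counterfactual} of $\x$ is an instance nearest to $\x$ among those with the other label.
\end{definition}

\begin{problem}[\cite{BMPS,Alfano}]
The input is $(\M,\x,k)$. \textsc{Maximum Change Allowed} (MCA) asks whether some $\y$ has $\M(\y)=\M(\x)$ and $d(\x,\y)\ge k$. \textsc{Minimum Change Required} (MCR) asks whether some $\y$ has $\M(\y)\ne\M(\x)$ and $d(\x,\y)\le k$.
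\end{problem}

\begin{theorem}[\cite{Alfano} for MCA, \cite{BMPS} for MCR]\label{thm:old}
Both problems are in P for perceptrons and FBDDs, and both are NP-complete for the class of all MLPs.
\end{theorem}

The \emph{receptive field} $I(v)$ of a node is the set of features with a directed path to $v$. In particular $I(i)=\{i\}$.

\begin{definition}[Sharing width]
A feature in $I(v)$ is \emph{shared} by $v$ if it also lies in the receptive field of another node of the same layer. Let $B(v)$ be the set of these features, and let $P(v)=I(v)\setminus B(v)$ be the set of \emph{private} features of $v$. The \emph{sharing graph} $G_\ell$ is the union of the cliques on the sets $B(v)$, for $v\in L_\ell$. The \emph{sharing width} of $A$ is
\[
\sw(A)=1+\max_\ell \tw(G_\ell).
\]
\end{definition}

Note that $G_0$ and $G_\Delta$ are empty, and that $|B(v)|\le\sw(A)$ for all $v$.

\begin{example}
Perceptrons have width $0$, and so do all tree-shaped networks. The network of Example~\ref{ex:loan} has width $1$. If each hidden neuron sees a window of at most $\rho$ consecutive features, the width is at most $\rho$, whatever the number of layers and channels. A layer with one neuron for each pair of adjacent pixels of a $t\times t$ image forces width at least $t$. Two neurons of one layer that both see all features force width $n$.\hfill$\Box$
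\end{example}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For an MLP $\M$ over $A$, one can solve MCA and MCR, and compute a semifactual and a counterfactual (if there is one), in time $2^{O(\sw(A))}|\M|^{O(1)}$.
\item[(ii)] There are a constant $C$ and a randomized polynomial-time reduction with the following property. Given a 3CNF formula $\psi$ of length $s\ge2$ and \emph{any} architecture $A$ with $\sw(A)\ge s^C$, it outputs an instance of MCA and an instance of MCR. Their models are MLPs over $A$, and each instance is positive iff $\psi$ is satisfiable.
\end{enumerate}
\end{theorem}

Call a class of architectures \emph{wide} if a member of width at least $t$ can be constructed in time $t^{O(1)}$.

\begin{corollary}\label{cor:dich}
Let $\mathcal A$ be any class of architectures, and restrict MCA or MCR to MLPs over members of $\mathcal A$.
\begin{enumerate}
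\item[(a)] If $\sw(A)=O(\log|A|)$ on $\mathcal A$, the problem is in P.
\item[(b)] If $\mathcal A$ is wide, it is NP-complete under randomized reductions.
\item[(c)] Under {\rm(H)}, it is solvable in quasi-polynomial time if and only if $\sw(A)\le(\log|A|)^{O(1)}$ on $\mathcal A$.
\end{enumerate}
\end{corollary}

We first give the algorithm. The lower bound then has two cases, because large width may come either from one neuron with many shared features or from many small overlaps.

\paragraph{The algorithm}
We allow clauses as side constraints, since Section~\ref{sec:pref} will need them. Theorem~\ref{thm:main}(i) follows from the case $r=0$ by trying every distance $j$.

\begin{lemma}\label{lem:dp}
Let $\M$ be an MLP over $A$. Given $\x$, a distance $j$, a label $b$ and $r$ clauses over the features, one can find an instance $\y$ with $d(\x,\y)=j$ and $\M(\y)=b$ that satisfies all the clauses, or decide that there is none. The time is $2^{O(\sw(A)+r)}$ times a polynomial in the input length.
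\end{lemma}

\begin{proof}
The \emph{signature} of a partial assignment consists of the number of assigned features that differ from $\x$ and the set of clauses in which it makes a literal true. There are $(n+1)2^r$ signatures. Signatures of assignments to disjoint sets combine by
\[
(j,R)\oplus(j',R')=(\min(n,j+j'),\,R\cup R').
\]
A \emph{profile} is a map from signatures to $\mathbb Q\cup\{-\infty\}$. Profiles form a commutative semiring under pointwise maximum and the product
\[
(\phi\otimes\phi')(s)=\max_{s_1\oplus s_2=s}\bigl(\phi(s_1)+\phi'(s_2)\bigr).
\]
Take a node $v$, a sign $\varepsilon=\pm1$ and an assignment $\alpha$ to $B(v)$. Let $\opt_v^\varepsilon(\alpha)$ be the profile whose entry at $s$ is the maximum of $\varepsilon h_v$ over the assignments to $P(v)$ with signature $s$, or $-\infty$ if there are none. Algorithm~\ref{alg} computes these profiles. Entries $-\infty$ are left unchanged at Lines 5 and 8.

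\begin{algorithm}[t]
\caption{Extreme values of all neurons}\label{alg}
\textbf{Input}: an MLP over $A$, an instance $\x$ and $r$ clauses.\\
\textbf{Output}: all profiles $\opt_v^\varepsilon(\alpha)$.
\begin{algorithmic}[1]
\STATE Compute the profiles of each feature $i$ from the two values of $y_i$;
\FOR{each neuron $v$ in layer order, each $\alpha\in\{0,1\}^{B(v)}$ and each $\varepsilon=\pm1$}
\STATE Let $U$ be the set of in-neighbours of $v$ of out-degree $1$, and $Z=\bigcup_{u\in U}B(u)\setminus B(v)$;
\STATE Let $\theta=b_v+\sum_{u\notin U}w_{uv}h_u(\alpha)$, summing over the other in-neighbours;
\STATE For $u\in U$, let $\phi_u(\zeta)=|w_{uv}|\,\opt_u^{\varepsilon_u}\bigl((\alpha,\zeta)|_{B(u)}\bigr)$, where $\varepsilon_u|w_{uv}|=\varepsilon w_{uv}$;
\STATE For $i\in Z$, let $\chi_i(\zeta)$ be $0$ at the signature of $y_i=\zeta_i$ and $-\infty$ elsewhere;
\STATE Compute $\pi=\max_{\zeta\in\{0,1\}^Z}\bigotimes_{u\in U}\phi_u(\zeta)\otimes\bigotimes_{i\in Z}\chi_i(\zeta)$ by variable elimination;
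\STATE Set $\opt_v^\varepsilon(\alpha)(s)=\varepsilon\,\sigma_v(\theta+\varepsilon\pi(s))$ for all signatures $s$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{Correctness.} An in-neighbour $u\notin U$ also feeds another neuron in the layer of $v$. Hence $I(u)\subseteq B(v)$, and Line 4 is well defined.

Next, $P(v)$ is the disjoint union of $Z$ and the sets $P(u)$, $u\in U$. Indeed, a feature of $P(u)$ reaches only $u$ in its layer, and hence only $v$ in the next one. It belongs to no other $P(u')$ and to no $B(u')$. Clearly $Z\subseteq P(v)$. Conversely, a feature of $P(v)$ lies in $I(u)$ for some in-neighbour $u$, which must be in $U$, so it lies in $P(u)$ or in $Z$.

Thus, once $\alpha$, $\zeta$ and the signatures on the sets $P(u)$ are fixed, the terms $\varepsilon w_{uv}h_u$ can be maximized independently. It follows that $\theta+\varepsilon\pi(s)$ is the largest (for $\varepsilon=1$) or smallest (for $\varepsilon=-1$) input of $v$ over the assignments with signature $s$. Since $\sigma_v$ is nondecreasing, Line 8 is correct.

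At the output all features are private. Label $1$ is attainable with signature $s$ iff $\opt_o^{+1}(s)\ge0$, and label $0$ is attainable iff $\opt_o^{-1}(s)>0$. Back-pointers give a witness.

\emph{Running time.} There are at most $2^{\sw(A)}$ choices of $\alpha$. For $v\in L_\ell$, the factor $\phi_u$ depends only on $B(u)\cap Z$, which is a clique of $G_{\ell-1}$. A tree decomposition of this graph of width $O(\sw(A))$ can be found in time $2^{O(\sw(A))}n$~\cite{Kor}. Variable elimination along it~\cite{AM} performs Line 7 with $2^{O(\sw(A))}|A|^{O(1)}$ semiring operations. Each of these takes $O(n^24^r)$ arithmetic operations. Every finite number stored is, up to sign, a neuron value or a partial weighted sum of such values on an actual assignment, so it has polynomial length.
\end{proof}

\begin{example}
In Example~\ref{ex:loan}, the output neuron has $Z=\{f_3\}$. For $y_3=0$, the least values of $u_1$ with $0,1,2$ private changes are $0,0,1$, and those of $u_2$ with $0,1$ changes are $0,0$. This allows distance $3$. For $y_3=1$ the lists are $0,1,2$ and $0,1$, which allows only distance $2$.\hfill$\Box$
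\end{example}

\paragraph{One large overlap}

\begin{lemma}\label{lem:ss}
If a hidden neuron $v$ of $A$ has $|B(v)|>m$, then \textsc{Subset Sum} with $m$ integers reduces in deterministic polynomial time to MCA and to MCR over $A$.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_m$ and the target $t$ be positive integers, and let $a_0\ge0$. Rename $m+1$ features of $B(v)$ as $0,\dots,m$, and put $\Sigma(\y)=\sum_{i=0}^m a_iy_i$. Let $v\in L_\ell$.

Give each node $z$ of $L_0,\dots,L_\ell$ a type $(e,e')\in\{0,1\}^2$, recording whether $z$ reaches $v$ and whether it reaches $L_\ell\setminus\{v\}$. For each $z$ below $L_\ell$, keep one edge to an out-neighbour of the same type. If there is none, then $z$ has type $(1,1)$, and we keep one edge to a node of type $(1,0)$ and one to a node of type $(0,1)$. By downward induction, a node of type $(e,e')$ has exactly $e$ kept paths to $v$ and exactly $e'$ kept paths to $L_\ell\setminus\{v\}$.

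Give weight $a_i$ to the kept edges leaving feature $i$, for $0\le i\le m$. Give weight $1$ to the kept edges leaving neurons, and set $b_v=-t$. No neuron below $L_\ell$ has a negative input, and features $0,\dots,m$ have type $(1,1)$. So $h_v=\relu(\Sigma-t)$, and the values of the other neurons of $L_\ell$ add up to $\Sigma$. From $L_\ell$ upward, keep one out-edge per node and make the higher neurons linear. The output can then be any affine function of the values in $L_\ell$. We take
\[
h_o=\Sigma-t-2\relu(\Sigma-t)=-|\Sigma-t|,
\]
so that $\M(\y)=1$ iff $\Sigma(\y)=t$.

For MCR, take $a_0=0$, $\x=\mathbf 0$ and $k=n$. For MCA, take $a_0=t$, let $\x$ be $1$ only on feature $0$, and put $k=n-m$. The $n-m-1$ unused features can be flipped freely. So the instance is positive iff some other assignment to features $0,\dots,m$ has $\Sigma=t$. Such an assignment must have $y_0=0$, and is therefore exactly a solution of the \textsc{Subset Sum} instance.
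\end{proof}

This already classifies fully connected networks with fixed hidden layer sizes. They have width $0$ if every hidden layer has one neuron, and otherwise both problems are NP-complete. Moreover, the textbook reduction from 3SAT to \textsc{Subset Sum} uses linearly many integers. So, under ETH, the exponent in Theorem~\ref{thm:main}(i) cannot be improved to $o(\sw(A))$.

\paragraph{Many small overlaps}
A large wall in $G_\ell$ does not by itself give a reduction. The paths that bring two features to a common neuron may cross the paths needed for other pairs, and a neuron transmits only one number. The next lemma removes these conflicts at polynomial cost, independently of the depth.

\begin{lemma}\label{lem:extract}
There is a constant $C_0$ with the following property. Let $L_\ell$ be a hidden layer, let $\beta=\max_{u\in L_\ell}|B(u)|$, and let $H$ be a pattern with $\tw(G_\ell)\ge(\beta|H|)^{C_0}$. In randomized polynomial time one can find a subdivision $\Phi$ of $H$ that is a bipartite graph between a set of features and a set $U\subseteq L_\ell$ of \emph{gates}, such that every function
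\begin{equation}\label{eq:sim}
\theta+\sum_{u\in U}c_u\relu\Bigl(\theta_u+\sum_{i:\ iu\in E(\Phi)}a_{iu}y_i\Bigr)
\end{equation}
with rational coefficients equals $h_o$ for some MLP over $A$. This MLP can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $H'$ be obtained from $H$ by replacing every edge with a path of $4\beta+1$ edges. Take $c$ in Fact~\ref{f:grid} to be an integer, and put
\[
t_1=\beta(|H'|^c+1),\qquad t_0=6\beta(|\Wall_{t_1}|^c+1).
\]
Both are polynomial in $\beta|H|$. Choose $C_0$ so that $|\Wall_{t_0}|^c\le(\beta|H|)^{C_0}$.

\medskip\noindent\emph{Step 1: trees growing from the features.}
By Fact~\ref{f:grid}, $G_\ell$ contains a subdivision $W$ of $\Wall_{t_0}$. Let $D_0$ be the subgraph of $A$ induced by the nodes of $L_0,\dots,L_\ell$ that are reachable from $V(W)$. For $z$ in $D_0$ put $J(z)=I(z)\cap V(W)$. These sets can only grow along edges. Each $z$ reaches some $u\in L_\ell$, and all features of $W$ are shared in this layer. Hence $J(z)\subseteq B(u)$, and
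\begin{equation}\label{eq:J}
1\le|J(z)|\le\beta .
\end{equation}

For each edge $e=ab$ of $W$, fix $u_e\in L_\ell$ with $a,b\in B(u_e)$, and directed paths from $a$ and from $b$ to $u_e$. Let $R_a$ be the union of the at most three paths that start at $a$, and let $N_a=\bigcup_{e\ni a}J(u_e)$. Then $|N_a|\le3\beta$, and $a\in J(z)\subseteq N_a$ for all $z\in R_a$.

Form an auxiliary graph by joining each $a$ to the other members of $N_a$. Any $q\ge1$ of its vertices span fewer than $3\beta q$ edges. By repeatedly removing a vertex of minimum degree, we order $V(W)$ so that each feature has fewer than $6\beta$ later neighbours in this graph.

Label each node $z$ of $D_0$ with the earliest member of $J(z)$. A neuron labelled $i$ has an in-neighbour $z'$ with $i\in J(z')$, and this $z'$ is also labelled $i$. Choosing one such in-edge per neuron partitions $D_0$ into trees $T_i$, each directed away from its root $i$.

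Suppose that $T_i$ meets $R_a$ at $z$. Then $i\in N_a$ and $a\in J(z)$, so $a$ is either $i$ or a later neighbour of $i$. Thus $T_i$ meets at most $6\beta$ of the sets $R_a$. These sets are connected, and $R_a$ meets $R_b$ for every edge $ab$ of $W$. By Fact~\ref{f:cong}, the graph $Q_1$ obtained from $D_0$ by contracting the trees $T_i$ satisfies
\[
\tw(Q_1)\ge t_0/(6\beta)-1=|\Wall_{t_1}|^c .
\]

\noindent\emph{Step 2: trees leading to layer $\ell$.}
By Facts~\ref{f:grid} and~\ref{f:lift}, $Q_1$ contains a subdivision $W_1$ of $\Wall_{t_1}$, which lifts to a subgraph $Y_1\subseteq D_0$. Call a node a \emph{fork} if it has at least two out-edges in $Y_1$.

Let $i\in V(W_1)$. Every node of the subtree $Y_1\cap T_i$, except its lowest one, has an in-edge in $Y_1$. So a fork in $T_i$ is either this lowest node or the unique node of $T_i$ with degree $3$ in $Y_1$. Define the \emph{spine} of $i$ as the path in $T_i$ from $i$ to the node of degree $3$ if there is one, and to the lowest node of the subtree otherwise. The spines are disjoint, they contain all forks, and each $T_i$ contains at most two forks. Once a spine enters $Y_1$, all its further edges belong to $Y_1$.

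Each node of $D_0$ below $L_\ell$ now \emph{selects} one out-edge. It selects the next edge of its spine if there is one. Failing that, it selects an out-edge in $Y_1$ if there is one, and otherwise any out-edge. The selected edges partition $D_0$ into trees $T'_u$, each directed towards its root $u\in L_\ell$. Every spine lies within one of these trees.

Let $D_1$ consist of these trees together with $Y_1$. A node with an out-edge in $Y_1$ has selected an edge of $Y_1$. Therefore
\begin{equation}\label{eq:fork}
\text{every node with at least two out-edges in $D_1$ is a fork.}
\end{equation}
A tree $T'_u$ meets $T_i$ only if $i\in J(u)$. So, by~\eqref{eq:J}, it meets at most $\beta$ of the connected sets $Y_1\cap T_i$. Two such sets are adjacent whenever their indices are adjacent in $W_1$. By Fact~\ref{f:cong}, the graph $Q_2$ obtained from $D_1$ by contracting the trees $T'_u$ satisfies
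\[
\tw(Q_2)\ge t_1/\beta-1=|H'|^c .
\]

\noindent\emph{Step 3: a copy of $H$ whose edges change direction.}
Find a subdivision of $H'$ in $Q_2$ and lift it to $Y\subseteq D_1$. Then $Y$ is a subdivision of $H$. Call the nodes representing vertices of $H$ \emph{branch nodes}, and the paths representing edges of $H$ \emph{links}. We claim that every link has both a source and a sink of $Y$ in its interior.

A directed path of $D_1$ that ends at $z$ meets only trees $T_i$ with $i\in J(z)$, so it contains at most $2\beta$ forks. By~\eqref{eq:fork}, the tail of an unselected edge of $D_1$ is a fork. Hence the path has at most $2\beta$ unselected edges. A link, however, has at least $4\beta+1$ edges between distinct trees $T'_u$, and all of them are unselected. So its direction changes at least twice. Of two consecutive changes, one occurs at a source and the other at a sink. This proves the claim.

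\medskip\noindent\emph{Step 4: connecting the sources and sinks.}
A source $z$ of $Y$ has at least two out-edges, so by~\eqref{eq:fork} it lies on a spine. Its \emph{feed} is the part of this spine from the feature to $z$. The \emph{drain} of a sink $z$ of $Y$ is the path of selected edges from $z$ to $L_\ell$. Either path may consist of $z$ alone.

The feed or drain of $z$ meets $Y$ only in $z$. Indeed, it lies in one tree $T'_u$, and $Y\cap T'_u$ is a subtree. A second common node would put the whole segment between that node and $z$ into $Y$, giving a source an in-edge or a sink an out-edge.

It follows that these paths are pairwise disjoint:
\begin{itemize}
\item Two intersecting feeds would lie on one spine, so one would contain the end of the other.
\item Two intersecting drains would lie in one tree $T'_u$. But all nodes of $Y\cap T'_u$ except the highest have an out-edge in $Y$, so this tree contains at most one sink of $Y$.
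\item A drain that met a feed would follow the spine to a source of $Y$, and so meet $Y$ twice.
\end{itemize}
Let $Y^+$ be $Y$ together with all feeds and drains. Its sources are features, and its sinks lie in $L_\ell$.

\medskip\noindent\emph{Step 5: choosing the weights.}
Call a node of $Y^+$ \emph{mixed} if it has in-degree at least $2$ in $Y^+$, or is reachable in $Y^+$ from such a node. Call it \emph{pure} otherwise.

Mixed nodes have out-degree at most $1$ in $Y^+$. Otherwise there is a directed path from a node of in-degree at least $2$ to a node of out-degree at least $2$. This path and these edges all lie in $Y$. Since degrees in $Y$ are at most $3$, the two ends are distinct, and both have degree $3$. They are therefore branch nodes, and the path contains a whole link. This contradicts Step 3.

Consequently, the pure nodes form disjoint trees directed away from features. The mixed nodes form disjoint trees directed towards neurons of $L_\ell$, which we take as the gates. Every other edge of $Y^+$ goes from a pure tree to a mixed tree. Feeds are pure and drains are mixed, so by Step 3 every link contains nodes of both kinds. Contracting all these trees therefore removes the feeds and drains and shortens the links, leaving each link at least one edge. The result is a bipartite subdivision $\Phi$ of $H$.

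Give weight $1$ to the edges inside the trees. Then every node in the pure tree of $i$ has value $y_i$. Give weight $a_{iu}$ to the edge from this tree to the mixed tree of $u$. Give $u$ the bias $\theta_u$, and make the other mixed nodes linear. Now $u$ computes its ReLU term in~\eqref{eq:sim}. The layers above $L_\ell$ form the required affine combination as in Lemma~\ref{lem:ss}.
\end{proof}

It remains to encode a hard problem by a function of the form~\eqref{eq:sim}. An instance of MCA comes with one point of the desired label, namely $\x$. We therefore reduce from a problem that comes with a solution. \textsc{Planar Improvement} asks, for a planar graph $F$ without isolated vertices and an independent set $S$ of $F$, whether $F$ has a larger independent set.

This problem is NP-hard. To test a graph for an independent set of size $q\ge2$, add $q-1$ pairwise nonadjacent vertices, each joined to all the old ones, and ask whether this new set can be beaten. Then remove the crossings with the gadget of Garey, Johnson and Stockmeyer~\cite{GJS}. Each copy of the gadget increases the independence number by a fixed constant, and every independent set extends through it with exactly this gain.

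\begin{lemma}\label{lem:is}
From an instance $(F,S)$ of \textsc{Planar Improvement} one can compute in polynomial time a pattern $H$ with the following property. Given $A$ and $\Phi$ as in Lemma~\ref{lem:extract} for this $H$, the instance reduces in polynomial time to MCA and to MCR over $A$.
\end{lemma}

\begin{proof}
Replace each vertex $p$ of $F$ by a cycle of length $\deg(p)+2$. Attach the edges at $p$ to distinct vertices of this cycle in their planar order, leaving two consecutive vertices unattached. Subdivide each original edge twice. This gives $H$.

Features and gates alternate in $\Phi$. So the path representing an edge $pq$ of $F$ has an interior gate $g_{pq}$, and the cycle representing $p$ has a gate $g_p$ of degree $2$. Delete all gates $g_{pq}$ and one edge at each $g_p$. What remains is one tree for each $p$. Let $\tau_p$ be its smallest subtree containing $g_p$ and the neighbours of the gates $g_{pq}$ on the side of $p$. Root $\tau_p$ at $g_p$, whose only child is a feature $i_p$. Call the features in the trees $\tau_p$ \emph{used}. Every used feature has a child or is adjacent to some $g_{pq}$.

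Let $N=|V(F)|$ and $\lambda=|E(\Phi)|+1$. Put $\omega_p=\lambda(N+2)$ for $p\in S$, and $\omega_p=\lambda(N+1)$ otherwise. Write $\omega(\cdot)$ for the total weight of a set, and let $K=\omega(V(F))+\lambda$. The gates compute
\[
\begin{array}{ll}
\relu(y_{i_p}) & \text{at } g_p,\\[3pt]
\relu\bigl(y_a+K\sum_{b}(y_a-y_b)\bigr) & \text{at a non-root gate of $\tau_p$ with parent $a$ and children $b$},\\[3pt]
\relu\bigl(y_a+y_b+K(y_a+y_b-1)\bigr) & \text{at a gate $g_{pq}$ with neighbours $a,b$}.
\end{array}
\]
Let $f(\y)$ be $\sum_p\omega_py_{i_p}$ minus the sum of the gates of the last two kinds. This function has the form~\eqref{eq:sim}, takes integer values, and depends only on the used features.

Call $\y$ \emph{legal} if $y_a\le y_b$ for the parent $a$ and every child $b$ of each gate of the second kind, and $y_ay_b=0$ at each gate of the third kind. If $\y$ is illegal, some subtracted gate exceeds $K$, so $f(\y)<-\lambda$.

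Let $\y$ be legal and put $S(\y)=\{p: y_{i_p}=1\}$. For $p\in S(\y)$ all features of $\tau_p$ equal $1$, so $S(\y)$ is independent. The subtracted gates have values $y_a$ and $y_a+y_b$, respectively. Hence
\[
f(\y)=\omega(S(\y))-\sum_{a\text{ used}}\mu_ay_a
\]
for fixed integers $\mu_a\ge1$ with $\sum_a\mu_a<\lambda$.

For an independent set $S'$, let $\y^{S'}$ be $1$ exactly on the features of the trees $\tau_p$ with $p\in S'$. This instance is legal, and $\omega(S')-\lambda<f(\y^{S'})\le\omega(S')$. Put $\x=\y^S$.

If some independent set $S'$ is larger than $S$, then $\omega(S')\ge\omega(S)+\lambda$, so $f(\y^{S'})\ge f(\x)+1$. Suppose instead that $S$ is maximum, and let $\y$ differ from $\x$ on a used feature. Then $f(\y)<f(\x)$ in each of the three possible cases:
\begin{itemize}
\item If $\y$ is illegal, then $f(\y)<-\lambda<f(\x)$.
\item If $\y$ is legal and $S(\y)\ne S$, then $S(\y)$ is no larger than $S$ and misses one of its vertices. So $f(\y)\le\omega(S)-\lambda<f(\x)$.
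\item If $\y$ is legal and $S(\y)=S$, then $\y\ge\x$ on the used features. So $\sum_a\mu_ay_a>\sum_a\mu_ax_a$.
\end{itemize}
For MCA, take $h_o=f-f(\x)$, and let $k$ be one more than the number of unused features. For MCR, take $h_o=f-f(\x)-1$ and $k=n$. Each instance is positive iff $S$ is not maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
From $\psi$ compute an equivalent \textsc{Subset Sum} instance with $m$ integers, and an equivalent \textsc{Planar Improvement} instance with its pattern $H$. Both $m$ and $|H|$ are $s^{O(1)}$. Choose $C$ so that $s^C>(m|H|)^{C_0}$ always holds.

If some hidden neuron has more than $m$ shared features, use Lemma~\ref{lem:ss}. Otherwise $\beta\le m$ in every layer, and a layer attaining $\sw(A)$ satisfies the hypothesis of Lemma~\ref{lem:extract}. Attempt the construction of that lemma on every hidden layer, and apply Lemma~\ref{lem:is} to any success. Randomness is used only to find subdivisions. These can be checked, so the output is never wrong, and repetition makes failure unlikely.
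\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
Part (a) and the ``if'' direction of (c) follow from Theorem~\ref{thm:main}(i). Part (b) follows from Theorem~\ref{thm:main}(ii) and membership in NP.

For the other direction of (c), suppose that the problem is solvable in time $2^{O((\log N)^a)}$ with $a\ge1$, but the width is not polylogarithmic. Fix $e>Ca/\eta$. There are arbitrarily large $A\in\mathcal A$ with $\sw(A)\ge(\log|A|)^e$. For such an $A$, put $s=\lfloor\sw(A)^{1/C}\rfloor$. After $O(s)$ repetitions the reduction fails with probability below $2^{-s}$, so one choice of random bits works for all formulas of length $s$. Hard-wire these bits and $A$. The instances produced have length $|A|^{O(1)}$. We obtain circuits for 3SAT at length $s$ of size
\[
2^{O((\log|A|)^a)}\le2^{O(s^{Ca/e})}=2^{o(s^\eta)}
\]
for arbitrarily large $s$. This contradicts (H).
\end{proof}

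\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & MCA, MCR & \multicolumn{2}{c|}{\textsc{cb}-MCA, \textsc{cb}-MCR}\\
\cline{3-4}
 & & $O(\log N)$ rules & any number of rules\\
\hline
Decision trees & P$^\dagger$ & P & P\\
FBDDs & P$^\dagger$ & P & coNP-complete\\
Perceptrons & P$^\dagger$ & P & coNP-complete\\
MLPs of logarithmic sharing width & P & P & coNP-complete\\
MLPs over any wide class & NP-complete & coNP-complete & coNP-complete\\
\hline
\end{tabular}
\caption{Summary, with $N$ the input length. Entries marked $\dagger$ come from Theorem~\ref{thm:old}. The last row uses randomized reductions.}\label{tab}
\end{table}

\section{Preferences over Explanations}\label{sec:pref}

We use the framework of~\cite{Alfano}, which adapts answer set optimization~\cite{BNT}.

\paragraph{Syntax}
A \emph{preference rule} $\kappa$ is an expression
\[
\varphi_1\succ\dots\succ\varphi_k\leftarrow\varphi_{k+1}\wedge\dots\wedge\varphi_m
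\]
in feature literals, with $m\ge k\ge2$. Its head stands to the left of the arrow. Its body stands to the right and may be empty.

\paragraph{Semantics}
The degree $\delta(\y,\kappa)$ is $1$ if $\y$ falsifies the body. Otherwise it is the position of the first head literal true in $\y$, or $\infty$ if there is none. We write $\z\sqsupset\y$ if $\delta(\z,\kappa)\le\delta(\y,\kappa)$ for all rules, with strict inequality for at least one. A semifactual $\y$ is \emph{best} if no semifactual $\z$ has $\z\sqsupset\y$. Best counterfactuals are defined in the same way.

\paragraph{Computational Complexity}

\begin{problem}[\cite{Alfano}]
The input is a model, a set of rules and instances $\x,\y$. The problem \textsc{cb}-MCA asks whether $\y$ is a best semifactual of $\x$, and \textsc{cb}-MCR asks whether it is a best counterfactual.
\end{problem}

For perceptrons and FBDDs, \cite[Theorems 3 and 4]{Alfano} place both problems in coNP, and in P when there is a single rule with an empty body. We strengthen both statements.

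\begin{theorem}\label{thm:prefalg}
With $r$ arbitrary rules and input length $N$, best semifactuals and best counterfactuals can be verified and computed in time $2^{O(\sw(A)+r)}N^{O(1)}$ for MLPs over $A$, in time $2^{O(r)}N^{O(1)}$ for FBDDs, and in time $N^{O(1)}$ for decision trees.
\end{theorem}

\begin{proof}
For $1\le t\le k$, the condition $\delta(\z,\kappa)\le t$ is the single clause
\[
\varphi_1\vee\dots\vee\varphi_t\vee\neg\varphi_{k+1}\vee\dots\vee\neg\varphi_m .
\]
The condition $\delta(\z,\kappa)<\infty$ is the case $t=k$, and $\delta(\z,\kappa)\le\infty$ is vacuous.

For MLPs, first use Lemma~\ref{lem:dp} to find the optimal distance. To verify $\y$, check its distance and label. Then take in turn each rule on which $\y$ has degree above $1$, and ask for an explanation that is strictly better on this rule and no worse on the others. Each question is one call of Lemma~\ref{lem:dp} with at most $r$ clauses. To compute a best explanation, minimize the degrees one rule at a time, keeping the bounds already found. The result has a lexicographically least vector of degrees, so it is best.

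For FBDDs it suffices to prove the analogue of Lemma~\ref{lem:dp}. Let $X_v$ be the set of features tested at node $v$ or after it. Starting from the leaves, compute the set of signatures of the assignments to $X_v$ that lead from $v$ to the desired label. Suppose that $v$ tests $i$ and has children $v_0,v_1$. By freeness, $i\notin X_{v_a}$ for $a=0,1$. So an assignment passing through $v_a$ has three independent parts: $y_i=a$, a suitable assignment to $X_{v_a}$, and an arbitrary assignment to the rest of $X_v$. Combine their sets of signatures with $\oplus$, adding the arbitrary features one at a time, and take the union over $a$. At the root, add the features that are never tested in the same way.

In a decision tree, the instances reaching a leaf form a subcube. It has a unique point nearest to $\x$ and a unique point farthest from $\x$. Hence there is at most one explanation of each kind per leaf, and we can list and compare them all.
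\end{proof}

\begin{theorem}\label{thm:prefhard}
The problems \textsc{cb}-MCA and \textsc{cb}-MCR are coNP-complete for perceptrons and for FBDDs, even when every rule has an empty body and at most three literals. Under ETH, none of these four problems is solvable in time $2^{o(r)}N^{O(1)}$.
\end{theorem}

\begin{proof}
Membership is shown in~\cite{Alfano}. For hardness, take a \textsc{Vertex Cover} instance $(V,E,q)$ with $E\ne\emptyset$ and $1\le q\le|V|$. Use features $f_a$ for $a\in V$, and further features $g_1,\dots,g_q$. Let $\x=\mathbf 0$.

For semifactuals, the model accepts the vectors with at most $q$ ones. For counterfactuals, it accepts those with at least $q$ ones. Both models are perceptrons, and both have FBDDs of quadratic size that count the ones. In both cases the explanations are the vectors with exactly $q$ ones. Let $\y$ be $1$ exactly on $g_1,\dots,g_q$, and take the rules
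\[
f_a\succ f_b\succ g_1\quad(ab\in E),\qquad\qquad \neg g_1\succ g_j\quad(2\le j\le q).
\]
Then $\y$ has degree $3$ on the rules of the first kind and degree $2$ on those of the second.

If there is a vertex cover of size at most $q$, enlarge it to size $q$. Its indicator vector $\z$ has degree at most $2$ on the first kind of rule and degree $1$ on the second. So $\z\sqsupset\y$.

Conversely, let $\z\sqsupset\y$ have $q$ ones. Since $\z\ne\y$, some $g_j$ is false in $\z$. The rules of the second kind then force $g_1$ to be false. The rules of the first kind now force the true features $f_a$ to cover every edge, and there are at most $q$ of them.

Thus $\y$ is best iff there is no vertex cover of size at most $q$. The ETH bound follows because $r=|E|+q-1$.
\end{proof}

The last row of Table~\ref{tab} holds even without rules. In the MCA instances of Lemmas~\ref{lem:ss} and~\ref{lem:is}, let $\y$ be $\x$ with all unused features flipped. Then $d(\x,\y)=k-1$, so $\y$ is a semifactual iff the MCA instance is negative. For counterfactuals, let $\bar\x$ be the complement of $\x$. If $\M(\bar\x)=\M(\x)$, the MCA instance is positive and nothing is left to decide. Otherwise the counterfactuals of $\bar\x$ are exactly the semifactuals of $\x$, because $d(\bar\x,\z)=n-d(\x,\z)$.

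\section{Final Discussion}

\noindent\textbf{Related work.}
Barcel\'o et al.~\cite{BMPS} proposed comparing model classes by the complexity of explanation queries, and Alfano et al.~\cite{Alfano} carried this over to semifactuals and preferences. Artelt et al.~\cite{AOT} survey later work and add inapproximability results. Bassan et al.~\cite{BAZK} use \textsc{Subset Sum} to show that MCR is hard for ensembles of two perceptrons. Lemma~\ref{lem:ss} has the same source of hardness, and its new part is the routing through an arbitrary architecture.

Explanations have also been studied for additive models~\cite{BMK} and for polynomial threshold functions of bounded treewidth~\cite{CJT}. Those models are sums of local terms, whereas small sharing width allows nested nonlinearities with unbounded receptive fields. Restricted architectures have been considered for training~\cite{BGR} and for the verification of narrow networks~\cite{BCCW}.

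The use of grid minors to prove hardness on every graph of large treewidth, with binary variables, is due to Chandrasekaran, Srebro and Harsha~\cite{CSH}. See \cite{FMP,DK} for versions in optimization. These are the closest precedents for Theorem~\ref{thm:main}(ii). In their settings each interaction has its own freely chosen coefficient. In a deep network the interactions compete for neurons, and Lemma~\ref{lem:extract} is what overcomes this.

Algorithm~\ref{alg} uses standard variable elimination~\cite{AM} within each neuron. Optimization over compiled representations with few criteria was studied in~\cite{LLM}. The idea of listing explanations leaf by leaf, used in Theorem~\ref{thm:prefalg}, is known for contrastive explanations~\cite{HIIM}.

\medskip\noindent\textbf{Limitations.}
The dichotomy is exact for quasi-polynomial time. For polynomial time a gap remains between width $O(\log|A|)$ and width $(\log|A|)^{O(1)}$, because the constant $C$ is large. The general reduction is randomized, and Corollary~\ref{cor:dich}(c) rests on (H). Lemma~\ref{lem:ss} uses weights written in binary, so the boundary may be different for small weights. Finally, we classify layered architectures on binary features by their worst weights. A particular trained network over a hard architecture may still be easy to explain.

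\medskip\noindent\textbf{Conclusions.}
Perceptrons and unrestricted MLPs are the two ends of a single scale, given by the sharing width. A designer who keeps this width logarithmic obtains exact even-if and if-only explanations in polynomial time, under logarithmically many preference rules and whatever weights training produces. Under (H), no wiring of superpolylogarithmic width can offer that guarantee.

\end{document}
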